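# The Exact Limit of Causality-Inspired Robustness with a Learned Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Causality-inspired methods protect a prediction model against interventions up to a finite radius. Sola, Bühlmann and Shen (2025) extended this guarantee to nonlinear models by fitting a robust linear predictor on an identifiable latent representation. Their guarantee concerns the population. We determine how much of it can be secured from a finite sample, uniformly over the unknown decoder. We consider Gaussian training environments, latent dimension at least two, and piecewise affine decoders with any fixed bi-Lipschitz constant above one and a fixed, sufficiently large number of pieces. As the sample size $n$ grows, the minimax worst-case risk converges to an explicit value that in general exceeds the population value, by a factor that can be arbitrarily large. No learner beats this value at any $n$, and a tapered linear predictor with a new penalty attains it up to $O(1/\log n)$. If the training interventions span all directions and the radius is large, predicting zero is exactly minimax at every $n$. When there is a gap, a sufficiently large fixed bound on the $p$-th moment of the test intervention, $p>2$, closes it at the sharp rate $(\log n)^{1-p/2}$.

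## 1 Introduction

A prediction model is often applied under conditions that differ from those of its training data. Causality-inspired methods describe such changes as interventions in a structural causal model (SCM), and they use the differences between training environments to decide which interventions to guard against. For linear models, anchor regression (Rothenhäusler et al., 2021) and DRIG (Shen et al., 2023) minimize the worst-case risk over all interventions whose second moment is at most $\gamma$ times the one seen in training.

Sola et al. (2025) carried this finite-radius guarantee over to covariates that are a nonlinear function of the latent causal variables. Their method, CIRRL, learns the latent variables and applies DRIG to them. If the latent variables are recovered exactly up to an affine map and the noise is Gaussian, no predictor has smaller worst-case risk. Exact recovery is justified by the identifiability of piecewise affine decoders (Kivva et al., 2022).

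The natural next step would be a finite-sample version of this theorem, with an error that vanishes as the sample grows. We show that in general no such version holds uniformly over the decoders, even if they have boundedly many pieces and are almost isometric. We also find the statement that replaces it.

Write $R_0(\cdot)$ for the second moment of a variable in the observational environment, and $R_\Delta(\cdot)$ for its average increase across the training environments. For latent variables $Z$ and response $Y$, the population guarantee is

$$V=\min_b\ R_0(Y-b^\top Z)+\gamma R_\Delta(Y-b^\top Z).$$

For Gaussian environments, $\dim Z\ge2$ and the decoder classes of Section 3.1, the best guarantee available from samples converges to

$$V^\dagger=\min_b\ R_0(Y-b^\top Z)+\gamma\Big(\sqrt{R_\Delta(Y-b^\top Z/2)}+\sqrt{R_\Delta(b^\top Z/2)}\Big)^2 .$$

In this setting we prove the following.

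- No learner guarantees less than $V^\dagger$ at any sample size, and an explicit learner guarantees $V^\dagger+O(1/\log n)$. This error term cannot be improved in general (Theorem 2).
- Even when the true decoder is the identity, an upper confidence bound on the worst-case risk that is valid over the class must, with high probability, be at least $V^\dagger$ (Corollary 3).
- The obstruction persists for elliptical test interventions. Tail bounds remove it, at a logarithmic rate under a higher moment bound and at a polynomial rate for Gaussian interventions (Theorem 4).

The reason is geometric. A second-moment constraint lets an intervention spend any part of its budget on rare, large shifts that leave the region covered by the sample. Beyond that region, an almost isometric decoder can gradually turn the latent space by half a revolution, which reverses the sign of the correct prediction. A learner must therefore predict zero there. The value $V^\dagger$ results from the least favorable division of the budget between ordinary and distant shifts.

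## 2 Related work

### 2.1 Distributionally robust optimization

Shen et al. (2023) give finite-sample guarantees for DRIG in the linear model, where a fitted coefficient extrapolates to the whole space. Londschien (2026) modifies anchor regression to protect against rare shifts. Christiansen et al. (2022) show that generalization to interventions that extend the support is impossible without restrictions on how the causal function extrapolates. In our setting the latent training distributions have full support, the model has finitely many parameters, and the decoder is identified up to a rotation of the latent space.

The closest work in spirit is that of Kostin et al. (2025). They introduce the minimax robust risk over all models compatible with the training distributions and derive it for partially identified linear models. They mention its finite-sample counterpart as an extension. We compute that counterpart for the model of Sola et al. (2025), and find that it does not converge to the population quantity. Placing a small mass far away to defeat a moment condition is an idea of Bahadur and Savage (1956), and our lower bound is a two-point argument in the manner of Le Cam.

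### 2.2 Latent representation learning

Rotations by an angle that depends on the radius are a classical source of non-identifiability (Hyvärinen and Pajunen, 1999). The fact that a map of arbitrarily small strain can accumulate a large rotation goes back to John (1961). Kivva et al. (2022) show that injective piecewise affine decoders of Gaussian mixtures are nevertheless identifiable up to an affine map.

Buchholz and Schölkopf (2024) point out that this result is brittle, because piecewise affine maps with many pieces approximate such rotations. They prove approximate identifiability for almost isometric decoders on bounded domains. Wu (2026) gives a stability statement for piecewise affine decoders of bounded complexity under margin conditions.

Our decoders are a polygonal version of John's spiral, with a number of pieces that does not grow with $n$. The representation is accurately learnable where the data lie (Appendix B). The loss comes from combining the learned representation with the uncertainty set.

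## 3 Method

### 3.1 Model setup

In the SCM of Sola et al. (2025), the vector $W=(Z,Y)\in\mathbb R^{k+1}$ satisfies $W=\mathbf BW+\varepsilon+v$, with an intervention $v$ independent of the noise $\varepsilon$. Put $\xi=(\mathbf I-\mathbf B)^{-1}\varepsilon$ and $u=(\mathbf I-\mathbf B)^{-1}v$. We observe $(X,Y)$, where

$$(Z,Y)=\xi+u,\qquad X=g(Z)\in\mathbb R^d$$

for an unknown decoder $g$. The training environments $e\in\mathcal E$ have shifts $u^e$ and positive weights $\omega^e$ summing to one. The observational environment has $u^0=0$. Subscripts $Z$ and $Y$ denote blocks of vectors and matrices.

**Assumption 1.** We have $2\le k\le d$, and $\xi\sim N(0,\Sigma)$ with $\Sigma\succ0$ and $\Sigma_{ZZ}=\mathbf I$. The finitely many training shifts $u^e$ are Gaussian, possibly degenerate.

The condition $\Sigma_{ZZ}=\mathbf I$ only fixes the latent coordinates. Let $\theta$ collect $\Sigma$ and the laws of the $u^e$. Let $\Theta_\kappa$ be the set of $\theta$ with $\Sigma\succeq\kappa^{-1}\mathbf I$ and $\mathbb E[W^eW^{e\top}]\preceq\kappa\mathbf I$ for all $e$.

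In these coordinates, the uncertainty set of CIRRL is

$$C^\gamma=\{u:\ \mathbb E[uu^\top]\preceq U\},\qquad U=\gamma\Delta,\qquad \Delta=\sum_{e}\omega^e\,\mathbb E[u^eu^{e\top}].$$

**Definition 1.** A map has *at most $m$ pieces* if its domain is covered by at most $m$ polyhedra on each of which it is affine, each polyhedron being an intersection of at most $m$ closed half-spaces. The class $\mathcal G(m,K)$ consists of the maps $g:\mathbb R^k\to\mathbb R^d$ that have a left inverse $\phi:\mathbb R^d\to\mathbb R^k$ such that both $g$ and $\phi$ are $K$-Lipschitz and have at most $m$ pieces.

Composing maps with at most $m$ and $m'$ pieces gives at most $mm'$ pieces. The lower bounds require $K>1$ and $m\ge m_0(K)$, where

$$m_0(K)=8J+5,\qquad J=\max\{2,\lceil 2\pi/(K-1)\rceil\}.$$

For example, $m_0(5)=21$.

A learner receives $n$ independent observations from each environment and returns a Borel predictor $\hat f$. For $\mathcal C\subseteq C^\gamma$, define

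$$\mathcal L(f;g,\mathcal C)=\sup_{u\in\mathcal C}\mathbb E[(Y-f(g(Z)))^2],\qquad \mathcal M_n(\mathcal C)=\inf_{\hat f}\sup_{g\in\mathcal G(m,K)}\mathbb E\,\mathcal L(\hat f;g,\mathcal C).$$

We omit $\mathcal C$ when it equals $C^\gamma$. The last expectation is over the training sample, and is an outer expectation if necessary. The infimum includes randomized learners that know $\theta$. The learner constructed below does not know $\theta$.

Let $w_b=(-b,1)$ and $\|x\|_U=(x^\top Ux)^{1/2}$, and define

$$F(b)=w_b^\top(\Sigma+U)w_b,\qquad F^\dagger(b)=w_b^\top\Sigma w_b+\tfrac14\big(\|w_0+w_b\|_U+\|w_0-w_b\|_U\big)^2 .$$

Both functions are strictly convex and coercive. Their minimizers are $b^*$ and $b^\dagger$, and their minima are the values $V$ and $V^\dagger$ of the introduction. The zero predictor has worst-case risk $V^0=\Sigma_{YY}+U_{YY}$.

We write $s(\Gamma)=\min_b w_b^\top\Gamma w_b$ for the conditional variance of $Y$ given $Z$ under $N(0,\Gamma)$. The function $s$ is monotone, concave and homogeneous of degree one.

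If $g$ is known, the predictor $b^\top\phi(x)$ has worst-case risk $F(b)$. Under the shift $u\sim N(0,U)$, every predictor has risk at least $s(\Sigma+U)=V$. So $V$ is the optimal value for a known decoder. This is the Gaussian case of Theorem 3 of Sola et al. (2025).

### 3.2 Two-step approach with a taper

#### 3.2.1 Representation learning step

We use a simulated version of the minimum distance estimator of Yatracos (1985). Let $\mathcal A$ be the class of subsets of $\mathbb R^d$ that are Boolean combinations of at most $5m^2$ polynomial inequalities of degree at most two. Take the first $N=\lfloor n/2\rfloor$ observational covariates $X_i$, and draw independent $\zeta_1,\dots,\zeta_N\sim N(0,\mathbf I_k)$. Let $\hat g$, with left inverse $\hat\phi$, minimize

$$D_N(g')=\max_{A\in\mathcal A}\Big|\frac1N\sum_{i=1}^N\big(\mathbf 1_A(g'(\zeta_i))-\mathbf 1_A(X_i)\big)\Big|$$

over $\mathcal G(m,K)$. The criterion takes finitely many values and is semialgebraic in the data and the parameters of the maps. A Borel choice of minimizer therefore exists, by definable choice (van den Dries, 1998).

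#### 3.2.2 Robustness step

From the last $n-N$ observations of each environment, compute the empirical second-moment matrix $\hat S^e$ of $(\hat\phi(X^e),Y^e)$. Estimate $\Sigma$ by $\hat S^0$, and $U$ by the positive semidefinite part $\hat U$ of $\gamma\sum_e\omega^e(\hat S^e-\hat S^0)$. Let $\hat b$ minimize the resulting estimate of $F^\dagger$ over $|b|\le\bar b:=\kappa\sqrt{1+\gamma}$.

#### 3.2.3 Final algorithm

Fix a smooth radial function $\chi:\mathbb R^k\to[0,1]$ that equals one for $|z|\le1$ and zero for $|z|\ge2$. Let $r=c_0\sqrt{\log n}$, where $c_0>0$ is a small constant depending only on $k$ and $K$. The predictor is

$$\hat f^\dagger(x)=\hat b^\top\hat\phi(x)\ \chi\big(\hat\phi(x)/r\big)\ \mathbf 1\{|x-\hat g(0)|\le4Kr\}.$$

We write $\hat f^*$ for the same construction with the DRIG objective $F$ in place of $F^\dagger$.

### 3.3 Theoretical guarantees

The proofs are in Appendix C. Positive constants $C,c$ may change from line to line and depend only on $k,d,m,K,\kappa,\gamma$ and $|\mathcal E|$. Constants implicit in $\asymp$ and $O(\cdot)$ may also depend on $\theta$ and on the test class. We first compare the three values.

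**Proposition 1.** *Under Assumption 1:*

*(a) $\max\{V,\ s(\Sigma)+U_{YY}\}\le V^\dagger\le V^0$.*

*(b) If $U\succ0$ and $b^*\neq0$, then $V^\dagger>V$.*

*(c) If $U\succ0$, then $V^\dagger=V^0$ if and only if*

$$(U_{ZY}+2\Sigma_{ZY})^\top U_{ZZ}^{-1}(U_{ZY}+2\Sigma_{ZY})\le U_{YY}.$$

*If $\Delta\succ0$, this holds for all sufficiently large $\gamma$.*

By (a), $V^\dagger$ improves on the zero predictor by at most $\Sigma_{YY}-s(\Sigma)$, whatever the radius. This is the variance that $Z$ explains in the observational environment. Our main result identifies $V^\dagger$ as the limit of the minimax risk.

**Theorem 2.** *Let Assumption 1 hold, and let $K>1$ and $m\ge m_0(K)$.*

*(a) For every $n$, we have $\mathcal M_n\ge V^\dagger$.*

*(b) For all $n\ge2$, $\theta\in\Theta_\kappa$ and $g\in\mathcal G(m,K)$,*

$$\mathbb E\,\mathcal L(\hat f^\dagger;g)\le V^\dagger+\frac{C}{\log n}.$$

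*(c) If $V<V^\dagger<V^0$, then $\mathcal M_n-V^\dagger\asymp1/\log n$ as $n\to\infty$. If $V^\dagger=V^0$, the zero predictor is minimax for every $n$.*

When $U\succ0$, the two cases in (c) are exhaustive by Proposition 1(b). The limit depends neither on $m$ nor on $K$. In particular, it does not improve as $K$ decreases to one, although for $K=1$ and $d=k$ every decoder is affine.

The unfavorable decoder in Theorem 2 depends on $n$, so the theorem does not exclude consistency at each fixed decoder. It does limit what can be certified at a fixed decoder.

**Corollary 3.** *Under Assumption 1, suppose a learner returns a predictor $\hat f$ and a number $\hat R$ such that $\mathbb P_g(\mathcal L(\hat f;g)\le\hat R)\ge1-\alpha$ for all $g\in\mathcal G(m,K)$. Then*

$$\mathbb P_g(\hat R\ge V^\dagger)\ge1-2\alpha$$

*for every $g\in\mathcal G(m',K')$ with $1\le K'<K$ and $m'\,m_0(K/K')\le m$. If $K>1$ and $m\ge m_0(K)$, this includes the linear decoder $g(z)=(z,0)$.*

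The last result describes the effect of restricting the test interventions.

**Theorem 4.** *Let Assumption 1 hold, and let $K>1$, $m\ge m_0(K)$ and $\theta\in\Theta_\kappa$.*

*(a) If $\mathcal C$ consists of the centered, possibly degenerate, elliptical shifts in $C^\gamma$, then $\mathcal M_n(\mathcal C)\ge s(\Sigma)+U_{YY}$ for every $n$.*

*(b) For any $\mathcal C\subseteq C^\gamma$, put $\tau(t)=\sup_{u\in\mathcal C}\mathbb E[|u|^2\mathbf 1\{|u|>t\}]$. For all $n\ge2$ and $g\in\mathcal G(m,K)$,*

$$\mathbb E\,\mathcal L(\hat f^*;g,\mathcal C)\le V+C\tau\big(c\sqrt{\log n}\big)+Cn^{-c}.$$

*If all shifts in $\mathcal C$ are Gaussian, the right side is at most $V+Cn^{-c}$.*

*(c) Let $p>2$ and $\mathcal C=\{u\in C^\gamma:\mathbb E|u|^p\le\Lambda\}$, where $\mathbb E|N(0,U)|^p<\Lambda<\infty$. If $V^\dagger>V$, then, as $n\to\infty$,*

$$\mathcal M_n(\mathcal C)-V\asymp(\log n)^{1-p/2}.$$

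**Remark 1.** The shifts in (a) satisfy both the ellipticity condition and the condition on the mean in Theorem 3 of Sola et al. (2025). The classes in (a) and (c) contain $N(0,U)$, so $V$ remains their optimal value for a known decoder.

## 4 Examples

### 4.1 An unconfounded causal model

Let $Y=\beta^\top Z+\varepsilon_Y$, with independent noise of variance $\sigma^2>0$. Suppose the interventions act only on $Z$, with $\Delta_{ZZ}=\mathbf I$. The causal coefficient is then the regression coefficient in every environment, and $Uw_\beta=0$. Evaluating $F^\dagger$ at $\beta$ and using Proposition 1(a) gives

$$V=\sigma^2,\qquad V^\dagger=\sigma^2+\gamma|\beta|^2,\qquad V^0=\sigma^2+(1+\gamma)|\beta|^2 .$$

The population guarantee does not depend on the radius, while the learnable guarantee grows linearly in it. For fixed $\gamma>0$ and $\beta\ne0$, the ratio $V^\dagger/V$ tends to infinity as $\sigma\to0$. By Theorem 4(a), elliptical interventions already produce the whole gap in this example.

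### 4.2 Interventions proportional to the noise

Let $\Delta=\Sigma$ and $\gamma>0$. Let $\varrho=|\Sigma_{ZY}|/\sqrt{\Sigma_{YY}}$ be the multiple correlation between $Y$ and $Z$. Then $V=(1-\varrho^2)V^0$. By Proposition 1(c), $V^\dagger=V^0$ exactly when $\gamma\ge2\varrho/(1-\varrho)$.

For $\varrho=0.8$ and $\gamma\ge8$, the population predictor removes 64% of the worst-case risk of the zero predictor. No learner can guarantee to remove any of it, at any sample size.

## 5 Conclusion

For Gaussian environments and the piecewise affine decoder classes considered here, the finite-radius robustness that can be learned uniformly is $V^\dagger$. Recovering the population value $V$ in general requires more information, such as a tail bound on the test interventions.

Our learner establishes what is statistically possible, and we make no claim that its representation step is computationally efficient. We have not treated latent dimension one, polynomial decoders or non-Gaussian training noise. The optimal exponent for Gaussian test interventions also remains open.

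## References

- Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27.
- Buchholz, S. and Schölkopf, B. (2024). Robustness of nonlinear representation learning. *ICML*. arXiv:2503.15355.
- Christiansen, R., Pfister, N., Jakobsen, M. E., Gnecco, N. and Peters, J. (2022). A causal framework for distribution generalization. *IEEE TPAMI* 44.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.
- John, F. (1961). Rotation and strain. *Communications on Pure and Applied Mathematics* 14.
- Kivva, B., Rajendran, G., Ravikumar, P. and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. *NeurIPS*. arXiv:2206.10044.
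- Kostin, J., Gnecco, N. and Yang, F. (2025). Achievable distributional robustness when the robust risk is only partially identified. arXiv:2502.02710.
- Londschien, M. (2026). CVaR anchor regression protects against rare shifts. arXiv:2609.27034.
- Rothenhäusler, D., Meinshausen, N., Bühlmann, P. and Peters, J. (2021). Anchor regression: heterogeneous data meet causality. *JRSS B* 83.
- Shen, X., Bühlmann, P. and Taeb, A. (2023). Causality-oriented robustness: exploiting general noise interventions. arXiv:2307.10299.
- Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.
- Sola, M., Bühlmann, P. and Shen, X. (2025). Causality-inspired robustness for nonlinear models via representation learning. arXiv:2505.12868.
- Wu, P. (2026). Beyond ICA: identifiability by symmetry breaking. arXiv:2607.23182.
- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13.

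## A Symbols

| Symbol | Meaning |
|---|---|
| $g,\ \phi$ | Decoder and encoder |
| $\xi,\ u$ | Noise and intervention in reduced form |
| $\Sigma,\ U$ | Covariance of $\xi$ and bound on $\mathbb E[uu^\top]$ |
| $w_b$ | $(-b,1)$, so that $w_b^\top W=Y-b^\top Z$ |
| $s(\Gamma)$ | $\min_b w_b^\top\Gamma w_b$ |
| $V,\ V^\dagger,\ V^0$ | Population value, learnable value, risk of the zero predictor |
| $\nu,\ \varphi$ | Standard Gaussian measure on $\mathbb R^k$ and its density |
| $T_\#\nu$ | Image of $\nu$ under $T$ |
| $\mathrm{TV}$ | Total variation distance, as a supremum over events |

## B Identifiability

The upper bounds need a quantitative form of the identifiability theorem of Kivva et al. (2022). Any polynomial rate suffices, so we do not optimize exponents.

**Lemma 5.** *Let $T:\mathbb R^k\to\mathbb R^k$ be $K$-Lipschitz with at most $m$ pieces, and let $0<\epsilon\le1/2$. Suppose that $\mathrm{TV}(T_\#\nu,\nu)\le\epsilon$ and that $T$ is injective on a Borel set $\Omega$ with $\nu(\Omega)\ge1-\epsilon$. Then there is an orthogonal matrix $Q$ such that*

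$$|T(z)-Qz|\le C\min\{\epsilon^ce^{|z|^2},\ 1+|z|\}\qquad\text{for all }z,$$

*where $c$ depends only on $k$, and $C$ only on $k,m,K$.*

*Proof.* Expectations are under $\nu$. Choose a centered ball $B_0$ with $\nu(B_0)>3/4$. Then $\nu(T^{-1}B_0)>1/4$, so $T$ maps some point of $B_0$ into $B_0$. Hence $|T(z)|\le C(1+|z|)$, which gives the second bound.

In particular, $T$ has bounded fourth moments. A maximal coupling of $T_\#\nu$ with $\nu$ and the Cauchy–Schwarz inequality give

$$|\mathbb ET|+\|\mathrm{Cov}(T)-\mathbf I\|\le C\sqrt\epsilon.\tag{1}$$

*Step 1: the density ratio.* Off the at most $m^2$ hyperplanes that bound the pieces, let $\rho=\varphi(T)\,|\det\nabla T|/\varphi$. For $A=\{\rho<1\}$, the area formula gives

$$\nu(A)\le T_\#\nu(T(A))\le\nu(T(A))+\epsilon\le\int_A\rho\,d\nu+\epsilon .$$

Thus $\mathbb E(1-\rho)_+\le\epsilon$. Injectivity gives $\int_\Omega\rho\,d\nu\le1$, and so $\int_\Omega(\rho-1)_+\,d\nu\le2\epsilon$. With $|\log0|=\infty$, it follows that

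$$\mathbb E\min\{1,|\log\rho|\}\le2\,\mathbb E\min\{1,|\rho-1|\}\le8\epsilon.\tag{2}$$

*Step 2: the gradient is nearly orthogonal.* Let $h$ be a polynomial of degree at most two. On the unit ball, $\min\{1,|h|\}\ge|h|/\max\{1,\sup|h|\}$. Equivalence of norms on such polynomials therefore yields

$$\int_{|x|\le1}\min\{1,|h|\}\,dx\ge c\min\{1,\|\nabla^2h\|\}.\tag{3}$$

Put $G=\nabla T^\top\nabla T-\mathbf I$, so that $\|G\|\le C$, and let $t=\epsilon^{1/(k+4)}$. Call $z$ good if $e^{-|z|^2}\ge t$ and its distance from every bounding hyperplane exceeds $t$. The remaining points have measure at most $Ct^{1/4}+m^2t$, by Markov's inequality for $e^{|z|^2/4}$ and a union bound.

On the ball of radius $t$ around a good point $z$, the map $T$ is affine and $\varphi\ge ct$. There, $\log\rho$ is either identically $-\infty$ or a quadratic polynomial with Hessian $-G(z)$. Rescaling (3) and using (2) gives

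$$t^{k+1}\min\{1,t^2\|G(z)\|\}\le C\epsilon .$$

Since $\|G\|\le C$, this implies $\|G(z)\|\le Ct$. Hence $\mathbb E\|G\|\le C\epsilon^c$.

*Step 3: the map is nearly linear.* Write $T(z)=\mathbb ET+Mz+T_2(z)$, where $T_2$ collects the Hermite components of degree at least two. A component of degree $j$ contributes $j$ times its squared norm to $\mathbb E\|\nabla T\|_F^2$. By Step 2 and (1),

$$\mathbb E|T_2|^2\le\mathbb E\|\nabla T\|_F^2-\operatorname{tr}\mathrm{Cov}(T)\le C\epsilon^c .$$

Also, $MM^\top=\mathrm{Cov}(T)-\mathrm{Cov}(T_2)$ is within $C\epsilon^c$ of $\mathbf I$. An orthogonal polar factor $Q$ of $M$ therefore satisfies $\mathbb E|T(z)-Qz|^2\le C\epsilon^c$.

Finally, fix $z$ and put $\delta=|T(z)-Qz|$. On the ball of radius $t'=\min\{1,\delta/(2K+2)\}$ around $z$, the error is at least $\delta/2$ and $\varphi\ge ce^{-|z|^2}$. Thus $\delta^2t'^{\,k}\le C\epsilon^ce^{|z|^2}$, which gives the first bound with a smaller $c$. ∎

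**Lemma 6.** *For $g\in\mathcal G(m,K)$ and $n\ge C$, the following holds with probability at least $1-2/n$. We have $|\hat g(0)-g(0)|\le C$, and there is an orthogonal $Q$ such that*

$$|\hat\phi(g(z))-Qz|\le C\min\{n^{-c_1}e^{|z|^2},\ 1+|z|\}\qquad\text{for all }z,\tag{4}$$

*where $c_1>0$ depends only on $k$.*

*Proof.* Let $P_g=g_\#\nu$. The image under $g$ of a full-dimensional piece is described by at most $m$ linear inequalities and one quadratic inequality, the latter for its affine hull. On that image, the density of $P_g$ with respect to $k$-dimensional Hausdorff measure is the exponential of a quadratic polynomial.

The set where the density of $P_g$ exceeds that of $P_{g'}$ is therefore, up to a null set, a Boolean combination of at most $2m(m+1)+m^2\le5m^2$ inequalities of degree at most two. Hence

$$\mathrm{TV}(P_g,P_{g'})=\sup_{A\in\mathcal A}|P_g(A)-P_{g'}(A)|.$$

The sets $g'^{-1}(A)$, for $g'\in\mathcal G(m,K)$ and $A\in\mathcal A$, are Boolean combinations of boundedly many such inequalities. They form a class of finite VC dimension. By the Vapnik–Chervonenkis inequality (Devroye and Lugosi, 2001), with probability at least $1-2/n$ the empirical measures of the $Z_i$ and of the $\zeta_i$ are both within $\epsilon_n=C\sqrt{\log n/n}$ of $\nu$ on this class.

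On this event, $|D_N(g')-\mathrm{TV}(P_{g'},P_g)|\le2\epsilon_n$ for every $g'$. It follows that $\mathrm{TV}(P_{\hat g},P_g)\le4\epsilon_n\le1/2$. The sets $g(B_0)$ and $\hat g(B_0)$ then have $P_g$-measure above $3/4$ and $1/4$, respectively. They intersect, so $|\hat g(0)-g(0)|\le C$.

The map $T=\hat\phi\circ g$ is $K^2$-Lipschitz with at most $m^2$ pieces. Since $\hat\phi_\#P_{\hat g}=\nu$, we have $\mathrm{TV}(T_\#\nu,\nu)\le4\epsilon_n$. The set $\Omega=g^{-1}(\hat g(\mathbb R^k))$ has measure at least $1-4\epsilon_n$. On it, $g=\hat g\circ T$, so $T$ is injective there. Lemma 5 now gives (4). ∎

## C Proofs

### C.1 The value $V^\dagger$

*Proof of Proposition 1.* The triangle inequality gives

$$\|w_0+w_b\|_U+\|w_0-w_b\|_U\ge2\max\{\|w_b\|_U,\|w_0\|_U\}.\tag{5}$$

Together with $F^\dagger(0)=V^0$, this proves (a).

If $U\succ0$ and $b\ne0$, the vectors $w_0\pm w_b$ are linearly independent. Then (5) is strict, and $F^\dagger(b)>F(b)\ge V$. If $b^*\ne0$, we also have $F^\dagger(0)=F(0)>V$. This proves (b).

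For (c), expand at zero:

$$F^\dagger(b)=V^0-b^\top(U_{ZY}+2\Sigma_{ZY})+\sqrt{U_{YY}}\,\sqrt{b^\top U_{ZZ}b}+O(|b|^2).$$

By convexity, zero is the minimizer if and only if the terms of degree one have a nonnegative sum for every $b$. By Cauchy–Schwarz, this is the stated inequality. For $U=\gamma\Delta$, its right side minus its left side equals $\gamma s(\Delta)+O(1)$ as $\gamma\to\infty$, and $s(\Delta)>0$ when $\Delta\succ0$. ∎

The next lemma finds the least favorable division of the budget. The part $aa^\top$ will be spent on distant shifts.

**Lemma 7.** *There is $a\in\mathbb R^{k+1}$ with $aa^\top\preceq U$ such that $\Gamma=\Sigma+U-aa^\top$ satisfies*

$$s(\Gamma)+a_Y^2=V^\dagger,\qquad s(\Gamma)=w_{b^\dagger}^\top\Gamma w_{b^\dagger}.$$

*If $V^\dagger>V$, then $a_Z\neq0$.*

*Proof.* For $0\preceq H\preceq U$, let $\Psi(b,H)=w_b^\top(\Sigma+U-H)w_b+H_{YY}$. These matrices are exactly those of the form $H=U^{1/2}PU^{1/2}$ with $0\preceq P\preceq\mathbf I$. With $x=U^{1/2}(w_0+w_b)$ and $y=U^{1/2}(w_0-w_b)$,

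$$\Psi(b,H)=w_b^\top\Sigma w_b+\tfrac14|x-y|^2+\tfrac12\operatorname{tr}\big[P(xy^\top+yx^\top)\big].$$

The positive eigenvalues of $xy^\top+yx^\top$ sum to $x^\top y+|x||y|$. Hence $\max_H\Psi(b,H)=F^\dagger(b)$.

The function $\Psi$ is continuous, convex in $b$, and affine in $H$ on a compact convex set. The minimax theorem (Sion, 1958) gives an $H$ with $\min_b\Psi(b,H)=V^\dagger$. Put $a=Hw_0/\sqrt{H_{YY}}$, or $a=0$ if $H_{YY}=0$. Then $a_Y^2=H_{YY}$, and $aa^\top\preceq H$ by Cauchy–Schwarz. Therefore

$$V^\dagger\le\min_b\Psi(b,aa^\top)\le\Psi(b^\dagger,aa^\top)\le F^\dagger(b^\dagger)=V^\dagger,$$

which proves both identities. If $a_Z=0$, then $\Psi(b,aa^\top)=F(b)$, so $V^\dagger=V$. ∎

### C.2 Lower bounds

**Lemma 8.** *Let $K>1$ and $R>0$. Let $\Pi$ be the orthogonal projection onto a two-dimensional subspace of $\mathbb R^k$, and put $O=\mathbf I-2\Pi$ and $D=2\cdot4^J$. There is a bijection $T$ of $\mathbb R^k$ such that $T$ and $T^{-1}$ are $K$-Lipschitz with at most $m_0(K)$ pieces, and*

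$$T(z)=z\ \text{ if }|\Pi z|\le R,\qquad T(z)=Oz\ \text{ if }|\Pi z|\ge DR.$$

*Proof.* Identify the subspace with $\mathbb C$. Let $S$ be the square with vertices $p_l=i^l$, with indices modulo four. For $|t|\le\pi/4$, put $\lambda_t=4e^{i(\pi/4+t)}$ and $q_l^t=\lambda_tp_l$. Consider the following eight triangles.

| Triangle | Base | Height | Signed offset of the apex along the base |
|---|---|---|---|
| $(p_l,q_l^t,p_{l+1})$ | $p_lp_{l+1}$ | $4\cos t-1/\sqrt2$ | $4\sin t$ |
| $(p_l,q_{l-1}^t,q_l^t)$ | $q_{l-1}^tq_l^t$ | $2\sqrt2-\cos t$ | $-\sin t$ |

Offsets are measured from the midpoint of the base. All heights are positive, so all eight triangles are positively oriented. Their oriented boundaries add up to $\partial(\lambda_tS)-\partial S$. Comparing winding numbers shows that they tile the ring between $S$ and $\lambda_tS$.

Let $\vartheta=\pi/(2J)\le\pi/4$. Let $T_1$ map the ring for $t=-\vartheta$ onto the ring for $t=\vartheta$, affinely on each triangle, fixing $p_l$ and sending $q_l^{-\vartheta}$ to $q_l^{\vartheta}$. This homeomorphism is the identity on the inner boundary and the rotation by $2\vartheta$ on the outer boundary.

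Base lengths and heights are even in $t$. On each triangle, $T_1$ is therefore a rigid motion composed with a shear of size

$$\frac{8\sin\vartheta}{4\cos\vartheta-1/\sqrt2}\qquad\text{or}\qquad\frac{2\sin\vartheta}{2\sqrt2-\cos\vartheta}.$$

Both sizes are at most $4\vartheta\le K-1$. So the linear parts and their inverses have norm at most $K$.

Now stack $J$ rings. Put $T(z)=z$ on $S$, put

$$T(z)=\lambda_\vartheta^{\,j}\,T_1\big(\lambda_{-\vartheta}^{-j}z\big)\quad\text{on }\lambda_{-\vartheta}^{\,j+1}S\setminus\lambda_{-\vartheta}^{\,j}S,\qquad0\le j<J,$$

and put $T(z)=-z$ outside $\lambda_{-\vartheta}^JS$. These definitions agree on the common boundaries, since $\lambda_\vartheta/\lambda_{-\vartheta}=e^{2i\vartheta}$ and $2J\vartheta=\pi$.

The pieces are one square, $8J$ triangles and four unbounded convex regions. Both $T$ and $T^{-1}$ are continuous with gradients of norm at most $K$, so they are $K$-Lipschitz. Moreover, $T(z)=z$ for $|z|\le1/2$, and $T(z)=-z$ for $|z|\ge4^J$. Conjugate $T$ by the dilation with factor $2R$, and extend it by the identity on the orthogonal complement. ∎

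For fixed $\theta$, Gaussian tail bounds provide $\eta_R=O(e^{-cR^2})$ such that

$$\mathbb P(|Z^e|>R)\le\eta_R\ \text{ for all }e,\qquad\mathbb E[\xi_Y^2\mathbf 1\{|\xi_Z|>R\}]\le\eta_R\Sigma_{YY}.$$

Below, $R$ is always large enough that $n|\mathcal E|\eta_R<1$.

**Lemma 9.** *Let $a_Z\ne0$, $H\succeq0$, $0<q<1$ and $L\ge(D+1)R/|a_Z|$. Take $T$ from Lemma 8, for a plane containing $a_Z$ and $\Sigma_{ZY}$. Let $u$ have the law*

$$(1-q)\,N\big(0,H/(1-q)\big)+\tfrac q2\,\delta_{La}+\tfrac q2\,\delta_{-La},$$

*so that $\mathbb Eu=0$ and $\mathbb E[uu^\top]=H+qL^2aa^\top$. Then every Borel $h:\mathbb R^k\to\mathbb R$ satisfies*

$$\tfrac12\mathbb E[(Y-h(Z))^2]+\tfrac12\mathbb E[(Y-h(T(Z)))^2]\ge(1-\eta_R)\,\ell,$$

*where $\ell=s\big((1-q)\Sigma+H\big)+q\Sigma_{YY}+qL^2a_Y^2$.*

*Proof.* Both predictors are functions of $Z$. The Gaussian component of $u$ therefore contributes at least

$$(1-q)\,s\big(\Sigma+H/(1-q)\big)=s\big((1-q)\Sigma+H\big)$$

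to each risk.

Now condition on the other component, so that $W=\xi\pm La$ with a uniform random sign. The map $(z,y)\mapsto(Oz,-y)$ sends $a$ to $-a$. It also preserves the law of $\xi$, because $\Sigma_{ZZ}=\mathbf I$ and $O\Sigma_{ZY}=-\Sigma_{ZY}$. Hence it preserves the law of $W$, and

$$\mathbb E[(Y-h(T(Z)))^2]=\mathbb E[(Y+h(T(OZ)))^2].$$

On the event $|\xi_Z|\le R$, we have $|\Pi OZ|=|\Pi Z|\ge L|a_Z|-R\ge DR$, and so $T(OZ)=Z$. Since $\frac12(Y-h)^2+\frac12(Y+h)^2\ge Y^2$, the average of the two conditional risks is at least

$$\mathbb E[Y^2\mathbf 1\{|\xi_Z|\le R\}]\ge(1-\eta_R)(L^2a_Y^2+\Sigma_{YY}).$$

Multiply by $q$ and add the Gaussian contribution. ∎

**From predictors to learners.** Generate training data for the decoders $g$ and $g\circ T$ from the same latent sample, and give the learner the same internal randomness in both cases. With probability at least $1-n|\mathcal E|\eta_R$, all training values of $Z$ have norm at most $R$. On this event the two data sets coincide, and so do the two outputs $\hat f$. If the shift in Lemma 9 belongs to $\mathcal C$, the lemma with $h=\hat f\circ g$ gives, on this event,

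$$\tfrac12\mathcal L(\hat f;g,\mathcal C)+\tfrac12\mathcal L(\hat f;g\circ T,\mathcal C)\ge(1-\eta_R)\,\ell.\tag{6}$$

For $g(z)=(z,0)$, both decoders belong to $\mathcal G(m,K)$. Hence

$$\mathcal M_n(\mathcal C)\ge(1-n|\mathcal E|\eta_R)(1-\eta_R)\,\ell.\tag{7}$$

*Proof of Theorem 2(a).* If $V^\dagger=V$, the shift $N(0,U)$ suffices. Otherwise take $a$ and $\Gamma$ from Lemma 7, and put $H=U-aa^\top$ and $q=L^{-2}$. Then $u\in C^\gamma$ and

$$\ell=s(\Gamma-q\Sigma)+q\Sigma_{YY}+a_Y^2.\tag{8}$$

This tends to $V^\dagger$ as $L\to\infty$. In (7), let first $L$ and then $R$ tend to infinity. ∎

*Proof of Theorem 2(c).* The second assertion follows from (a). For the first, the upper bound is part (b), proved in Section C.3.

For the lower bound, note that $s$ is smooth on positive definite matrices. By Lemma 7, its gradient at $\Gamma$ is $w_{b^\dagger}w_{b^\dagger}^\top$. By (5), $w_{b^\dagger}^\top\Sigma w_{b^\dagger}\le V^\dagger-U_{YY}$. Thus (8) gives

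$$\ell=V^\dagger+q\big(\Sigma_{YY}-w_{b^\dagger}^\top\Sigma w_{b^\dagger}\big)+O(q^2)\ge V^\dagger+q(V^0-V^\dagger)-O(q^2).$$

Let $R$ be a multiple of $\sqrt{\log n}$ large enough that $\eta_R=O(n^{-2})$, and let $L=(D+1)R/|a_Z|$. Then $q\asymp1/\log n$, and the factor before $\ell$ in (7) is $1-O(1/n)$. ∎

*Proof of Corollary 3.* If $V^\dagger=V$, the claim follows from $\mathcal L(\hat f;g)\ge V$. Otherwise apply Lemma 8 with constant $K/K'$. Then $g\circ T\in\mathcal G(m,K)$, with left inverse $T^{-1}\circ\phi$.

With probability at least $1-2\alpha-n|\mathcal E|\eta_R$, the two data sets coincide and $\hat R$ bounds the worst-case risk under both decoders. On this event, (6) and (8) with $L\to\infty$ give $\hat R\ge(1-\eta_R)V^\dagger$. The law of $\hat R$ under $g$ does not depend on $R$, so we may let $R\to\infty$. ∎

*Proof of Theorem 4(a).* If $U_{ZY}=0$, then $V\ge s(\Sigma)+U_{YY}$, and the shift $N(0,U)$ suffices. Otherwise take $a=Uw_0/\sqrt{U_{YY}}$, $H=0$ and $q=L^{-2}$. Then $a_Z\ne0$ and $aa^\top\preceq U$.

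The shift is a symmetric scalar random variable times $a$, so it is centered and elliptical. Moreover, $\ell\to s(\Sigma)+U_{YY}$ as $L\to\infty$. Let first $L$ and then $R$ tend to infinity in (7). ∎

*Proof of Theorem 4(c).* The upper bound follows from part (b), proved in Section C.3, because $\tau(t)\le\Lambda t^{2-p}$.

For the lower bound, choose $a$, $R$ and $L\asymp\sqrt{\log n}$ as in the proof of Theorem 2(c). For a small constant $c_2>0$, put

$$q=c_2L^{-p},\qquad t=qL^2,\qquad H=U-taa^\top .$$

For large $n$ we have $t\le1$ and $u\in C^\gamma$. Since $H\preceq U$, Jensen's inequality gives

$$\mathbb E|u|^p\le(1-q)^{1-p/2}\,\mathbb E|N(0,U)|^p+c_2|a|^p .$$

This is at most $\Lambda$ if $c_2$ is small and $n$ is large. By concavity of $s$ and Lemma 7,

$$s(\Sigma+H)+ta_Y^2\ge(1-t)V+tV^\dagger .$$

Also $s((1-q)\Sigma+H)\ge(1-q)s(\Sigma+H)\ge s(\Sigma+H)-qV$. Thus (7) yields

$$\mathcal M_n(\mathcal C)\ge V+t(V^\dagger-V)-qV-O(1/n).$$

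Here $t\asymp(\log n)^{1-p/2}$ and $q=o(t)$, which proves the claim. ∎

### C.3 Upper bounds

We first bound the risk of a tapered linear function of the true latent variables.

**Lemma 10.** *Let $\theta\in\Theta_\kappa$, $|b|\le\bar b$ and $r\ge1$, and put $h(z)=b^\top z\,\chi(z/r)$. For every $u\in C^\gamma$,*

$$\mathbb E[(Y-h(Z))^2]\le F^\dagger(b)+C/r^2,\tag{9}$$

$$\mathbb E[(Y-h(Z))^2]\le F(b)+C\,\mathbb E[|u|^2\mathbf 1\{|u|>r/2\}]+Ce^{-cr^2}.\tag{10}$$

*Proof.* Let $\psi(z,y)=y-h(z)$. Then $\psi(0)=0$, $|\nabla\psi|\le C$ and $\|\nabla^2\psi\|\le C/r$. We condition on $u$.

Suppose $|u|\le r/2$. Then $\psi(\xi+u)=w_b^\top(\xi+u)$ unless $|\xi|>r/2$, and in that case $|\psi(\xi+u)|\le C|\xi|$. Hence

$$\mathbb E_\xi[\psi(\xi+u)^2]\le w_b^\top\Sigma w_b+(w_b^\top u)^2+Ce^{-cr^2}.\tag{11}$$

Suppose $|u|>r/2$. The variance of $\psi(\xi+u)$ is at most $C$. Since $\mathbb E\xi=0$, Taylor's formula gives $|\mathbb E_\xi\psi(\xi+u)-\psi(u)|\le C/r$. Moreover, $\psi(u)$ is a convex combination of $w_b^\top u$ and $w_0^\top u$. Therefore

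$$\mathbb E_\xi[\psi(\xi+u)^2]\le\psi(u)^2+\frac{C|u|}r+C\le\max\{(w_b^\top u)^2,(w_0^\top u)^2\}+\frac{C|u|^2}{r^2}.\tag{12}$$

The right side of (12) is at most $C|u|^2$. Averaging (11) and (12) over $u$ thus gives (10).

For (9), the identity $\max\{|x|,|y|\}=\frac12(|x+y|+|x-y|)$ and Minkowski's inequality give

$$\mathbb E\max\{(w_b^\top u)^2,(w_0^\top u)^2\}\le\tfrac14\big(\|w_0+w_b\|_U+\|w_0-w_b\|_U\big)^2 .$$

Combine this with (11), (12) and $\mathbb E|u|^2\le\operatorname{tr}U\le C$. ∎

*Proof of Theorems 2(b) and 4(b).* Let $\hat f$ denote either predictor. Since $|\hat f|\le2\bar br$, its worst-case risk is always at most $C\log n$. We may therefore assume that $n$ is large, and discard events of probability at most $Cn^{-1/2}$.

Condition on the data used in the representation step, and assume the conclusion of Lemma 6. Replacing $Z$ by $QZ$ changes none of the risks, nor $V$, $V^\dagger$, $\tau$ or membership in $\Theta_\kappa$. We may thus take $Q=\mathbf I$. Put $\hat T=\hat\phi\circ g$.

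*The coefficient.* Split at $|z|^2=\frac{c_1}2\log n$, and use (4) and the Gaussian tails of $Z^e$. This gives $\mathbb E|\hat T(Z^e)-Z^e|^2\le Cn^{-c}$ for all $e$. By (4), the fourth moments of $(\hat T(Z^e),Y^e)$ are bounded. By Chebyshev's inequality, with probability at least $1-Cn^{-1/2}$ every $\hat S^e$ is within $n^{-1/4}$ of its conditional expectation.

Taking the positive semidefinite part is a contraction in Frobenius norm. On this event we therefore have

$$\|\hat S^0-\Sigma\|+\|\hat U-U\|\le Cn^{-c}.$$

Since $\big|\|x\|_{\hat U}-\|x\|_U\big|\le|x|\,\|\hat U-U\|^{1/2}$, the estimated objectives are within $Cn^{-c}$ of $F^\dagger$ and $F$, uniformly on $|b|\le\bar b$. This ball contains $b^\dagger$ and $b^*$, because $F^\dagger(b)\ge F(b)\ge|b|^2/\kappa$ and $F^\dagger(0)=F(0)\le\kappa(1+\gamma)$. Thus, according to the objective used,

$$F^\dagger(\hat b)\le V^\dagger+Cn^{-c}\qquad\text{or}\qquad F(\hat b)\le V+Cn^{-c}.\tag{13}$$

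*The taper.* Let $h(z)=\hat b^\top z\,\chi(z/r)$, which is $C$-Lipschitz. Let $A=\{z:|g(z)-\hat g(0)|\le4Kr\}$. We have $|z|/K\le|g(z)-g(0)|\le K|z|$ and $|\hat g(0)-g(0)|\le C$. So, for large $n$,

$$\{|z|\le3r\}\subseteq A\subseteq\{|z|\le5K^2r\}.$$

Choose $c_0$ such that $25K^4c_0^2=c_1/2$. Then (4) gives $|\hat T(z)-z|\le Cn^{-c_1/2}$ on $A$, where $\hat f(g(z))=h(\hat T(z))$. Outside $A$, both $\hat f\circ g$ and $h$ vanish. Consequently,

$$\sup_{z\in\mathbb R^k}|\hat f(g(z))-h(z)|\le Cn^{-c}.$$

The risk of $h$ is at most $C$ under every $u\in C^\gamma$. The risk of $\hat f$ therefore exceeds that of $h$ by at most $Cn^{-c}$, uniformly in $u$.

As $r^2=c_0^2\log n$, inequalities (9) and (13) prove Theorem 2(b), and inequalities (10) and (13) prove Theorem 4(b). For Gaussian shifts in $C^\gamma$ we have $\tau(t)\le Ce^{-ct^2}$, which gives the last assertion of Theorem 4(b). ∎
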